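# Minimax interpolation of continuous time processes with periodically correlated increments from a finite noisy record

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many periods must be observed on each side of a gap to estimate the functional $\int_0^{(N+1)T}a(t)\xi(t)dt$ of a noisy process with periodically correlated $d$th increments. The increments have a given power. The trace of the noise spectral density is given, and is either zero or positive and real-analytic. Let $R_M$ be the minimax error of linear estimates that use $M$ periods on each side. We prove that $R_M-R_\infty=O(M^{-2})$ for every functional, and we derive a limit formula for this excess from the singular points of the minimax characteristic.

Suppose that the $N+1$ one-period pieces of $a(t)$ are linearly independent and the noise trace is a constant $q$. Then there is a threshold $q_*$. For $q\le q_*$ the excess is exponentially small if $d$ is even. If $d$ is odd, it is asymptotic to $cM^{-d-1}$, with $c>0$ expressed through Bessel functions. For $q>q_*$ it always obeys a power law. The exponent is $2$ if $d=1$, and is $3$ for almost all data if $d\ge2$.

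## Introduction

This article concerns the length of record needed for robust interpolation of a process $\xi(t)$ whose increments of order $d$ and step $\tau T$ are periodically correlated with period $T$. The model combines the stationary increments of Yaglom [16] with the periodic correlation of Gladyshev [4].

The minimax approach to estimation under spectral uncertainty goes back to Grenander [6]. It is surveyed by Kassam and Poor [9], and was developed through convex optimization by Franke [3] and Moklyachuk [11]. Luz and Moklyachuk [10] applied it to the functional
$$A_{NT}\xi=\int_0^{(N+1)T}a(t)\xi(t)\,dt$$
and derived equations for the least favourable densities. Their estimate uses noisy observations on all of $\mathbb R\setminus[0,(N+1)T]$.

An actual record is finite. For a known spectral density, the resulting loss is a classical subject; see the survey by Babayan and Ginovyan [1]. We know of no corresponding theory for minimax interpolation. Its simplest case ($N=0$, $d=\tau=1$, no noise) amounts to the old problem of the largest first coefficient of a bounded trigonometric polynomial; see Mulholland [12].

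We fix the power of the increments and the trace of the noise density, which is zero or positive and real-analytic. Theorem 3.1 shows that the loss is governed by the finitely many frequencies at which the minimax characteristic is not analytic.

The answer is most complete for a constant noise trace and for *regular* functionals, whose one-period pieces are linearly independent (Theorem 4.1). For a scalar sequence such functionals exist only when $N=0$, but in continuous time they exist for every gap. For them, under weak noise, the parity of $d$ decides between a power law and exponential convergence. Above an explicit noise level, exponential convergence is impossible.

The passage from polynomials to entire functions near a singular point follows Bernstein's approach to the approximation of $|x|$. The extremal function in Lemma 1.1 is Vaaler's [14] when $m=1$. Its construction by interpolation at Bessel zeros follows the method of Holt and Vaaler [8] and Carneiro and Littmann [2].

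Section 1 states the problem and treats two auxiliary extremal problems. Section 2 describes the infinite-record solution by the usual duality argument. Section 3 contains the limit theorem, and Section 4 treats regular functionals.

## 1. Preliminary results

### 1.1. Periodically correlated increments and estimates from a finite record

Fix integers $d,\tau\ge1$ and $N\ge0$, and a nonzero $a\in L_2[0,(N+1)T]$. Let $\mathcal H$ be the complex space $L_2[0,T]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a function or process $x(t)$, write $x_j=x(\cdot+jT)\in\mathcal H$. Put
$$z=e^{i\lambda},\qquad d\mu=\frac{d\lambda}{2\pi},\qquad A=\sum_{j=0}^Na_jz^j,\qquad \Delta=(1-z^{-\tau})^d .$$

As in [10], the increments $\xi_j^{(d)}=\sum_l(-1)^l\binom dl\xi_{j-l\tau}$ and the noise $\eta_j$ are uncorrelated, centred, stationary $\mathcal H$-valued sequences. Their spectral densities are $\tilde f=|\Delta|^2\lambda^{-2d}f$ and $g$. The admissible densities satisfy
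$$\int\operatorname{Tr}\tilde f\,d\mu=p>0,\qquad \operatorname{Tr}g(\lambda)=u(\lambda). \tag{1}$$
This is the class $\mathcal D_{f0}^2\times\mathcal D_{Vg}^{U2}$ of [10] with $\operatorname{Tr}V=\operatorname{Tr}U=u$. Replacing the equalities in (1) by upper bounds changes none of the errors below.

**Throughout, $u$ is either identically zero, or strictly positive and real-analytic on the circle.** No minimality condition is assumed.

An estimate from $M$ periods on each side has the form
$$\sum_j\int_0^Th_j(t)\big(\xi_j(t)+\eta_j(t)\big)dt,\qquad j\in[-M,-1]\cup[N+1,N+M].$$
Put $h=\sum h_jz^j$. Adding to $\xi$ a solution of $\xi^{(d)}=0$ does not change $f$. Hence the worst-case error is finite only if $A-h=\Delta e$ for a trigonometric polynomial $e$. We admit all such estimates, including those that use differences across the gap.

The estimation error is then $\sum_j\int e_j\xi_j^{(d)}dt-\sum_j\int h_j\eta_j\,dt$. Up to a transposition of the densities, which does not affect (1), its mean square is
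$$\int\big(\langle\tilde fe,e\rangle+\langle gh,h\rangle\big)d\mu .$$
Rank-one densities directed along $e$ and $h$ show that the supremum over (1) is
$$\mathcal R(e)=p\|e\|_\infty^2+\int u\,\|A-\Delta e\|^2d\mu . \tag{2}$$

Projecting $e$ onto $\mathcal X=\operatorname{span}\{a_0,\dots,a_N\}$ preserves admissibility and does not increase (2). We therefore take all vector functions to be $\mathcal X$-valued.

Let $\mathcal P$ be the space of $\mathcal X$-valued polynomials in $z$ of degree at most $N$, with inner product $(B,C)=\int\langle B,C\rangle d\mu$. Let $P$ be the orthogonal projection onto $\mathcal P$. Call $e\in L_\infty$ *feasible* if $P(\Delta e)=A$. For $M\ge\tau d$ and $B\in\mathcal P$ put
$$\phi(B)=\inf\{\mathcal R(e):e\in L_\infty,\ P(\Delta e)=B\},$$
$$\phi_M(B)=\min\{\mathcal R(e):e\text{ has frequencies in }[\tau d-M,N+M],\ P(\Delta e)=B\}.$$
The map $e\mapsto P(\Delta e)$ is unitriangular on $\mathcal P$, so these convex functions are finite. The minimax errors are
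$$R_M=\phi_M(A),\qquad R_\infty=\phi(A).$$
Corollary 2.1 below confirms that $R_\infty$ is the minimax error for the whole record.

### 1.2. Two extremal problems for entire functions

Let $\mathcal B$ be the set of entire functions of exponential type at most $1$ that are real on $\mathbb R$. Write $y_\pm=\max(\pm y,0)$.

**Lemma 1.1.** *For odd $m\ge1$, the minimum of $\int_{\mathbb R}|y|^m(1-G(y)\operatorname{sgn}y)\,dy$ over $G\in\mathcal B$ with $|G|\le1$ on $\mathbb R$ is attained by an odd function. It equals*
$$\kappa_m=\frac{2^{m+3}}{\pi}\int_0^\infty t^m\,\frac{K_{m/2}(t)}{I_{m/2}(t)}\,dt, \tag{3}$$
*where $I_\nu,K_\nu$ are the modified Bessel functions. In particular, $\kappa_1=2\pi^2/3$.*

*Proof.* Replacing $G$ by its odd part does not change the integral. For odd $G$ and $H(y)=G(2y)$, the integral is $2^{m+2}\int_0^\infty y^m(1-H)\,dy$.

Let $\nu=m/2$ and $j(y)=\Gamma(\nu+1)(2/y)^\nu J_\nu(y)$. This even entire function satisfies $|j(y)|\le e^{|\operatorname{Im}y|}$, and $j(it)\ge1$ for real $t$. Put
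$$H_0(y)=\frac{2y}{\pi}\int_0^\infty\frac{1-j(y)^2/j(it)^2}{y^2+t^2}\,dt .$$
The integrand is entire in $y$. For $L\ge1$, apply the maximum principle on $|y|=L$ if $|t-L|\ge1$, and on $|y|=L+2$ otherwise. This bounds the integrand on $|y|\le L$ by $(1+e^{2L+4})/\max(1,|t-L|^2)$. So $H_0$ is odd, entire and of type at most $2$.

For $y>0$ we have $0\le H_0\le1$, and $H_0=1$ at the positive zeros $y_n$ of $J_\nu$. Tonelli's theorem and the formula $\int_0^\infty yJ_\nu(y)^2(y^2+t^2)^{-1}dy=I_\nu(t)K_\nu(t)$ [15, §13.53] give
$$\int_0^\infty y^m(1-H_0)\,dy=\frac2\pi\int_0^\infty\frac{t^m}{I_\nu(t)^2}\int_0^\infty\frac{yJ_\nu(y)^2}{y^2+t^2}\,dy\,dt=\frac2\pi\int_0^\infty t^m\frac{K_\nu(t)}{I_\nu(t)}\,dt .$$

For optimality we use the Gauss–Bessel quadrature formula ([7]; see [5, Lemma 2.1]). It provides weights $w_n>0$ such that
$$\int_0^\infty\Phi(y)y^{2\nu+1}dy=\sum_nw_n\Phi(y_n)$$
for every even entire $\Phi$ of type at most $2$ for which the integral converges absolutely. For an odd competitor $H$ with a finite integral, take $\Phi=(H_0-H)/y$. Then $\Phi(y_n)\ge0$, so $\int_0^\infty y^m(H_0-H)\,dy\ge0$.

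Finally, $K_{1/2}(t)/I_{1/2}(t)=\pi/(e^{2t}-1)$ gives the value of $\kappa_1$. ∎

For odd $k\ge1$ and an integer $\ell\ge0$ define
$$\vartheta_{k,\ell}=\inf\Big\{\int_{\mathbb R}y^{2\ell}\big[(G-y_+^k)^2+2y_-^kG\big]dy:\ G\in\mathcal B,\ G\ge0\text{ on }\mathbb R\Big\}. \tag{4}$$

**Lemma 1.2.** *We have $0<\vartheta_{k,\ell}<\infty$. If the integral in (4) is finite, then $G-y_+^k$ is bounded on $\mathbb R$.*

*Proof.* Fix a real even Schwartz function $\varphi$ such that $\hat\varphi\ge0$ is supported in $[-\frac12,\frac12]$ and equals $1$ near $0$. All moments of $\varphi$ of positive order vanish. By Taylor's formula, $G_0=(y_+^{k/2}*\varphi)^2\in\mathcal B$ differs from $y_+^k$ by a rapidly decreasing function. Hence $\vartheta_{k,\ell}<\infty$.

If $G$ has a finite integral, then $G-G_0\in\mathcal B\cap L_2$, so it is bounded. Outside $[-1,1]$, the Fourier transform of $y^\ell G-y_+^{k+\ell}$ has modulus $(k+\ell)!\,|\omega|^{-k-\ell-1}$. Plancherel's theorem gives
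$$\vartheta_{k,\ell}\ge\frac{((k+\ell)!)^2}{\pi(2k+2\ell+1)}.\qquad∎$$

## 2. Minimax-robust interpolation from the infinite record

Put $b=u|\Delta|^2$.

**Definition 2.1.** Let $e^0$ be feasible, and put $r=\|e^0\|_\infty>0$. For $C\in\mathcal P$ let
$$D=\bar\Delta(uA+C),\qquad F=(\|D\|/r-b)_+ .$$
We call $C$ a *multiplier* for $e^0$ if
$$(F+b)e^0=D\ \text{ a.e.},\qquad\int F\,d\mu=p. \tag{5}$$

Equation (5) implies that $\|e^0\|=r$ wherever $F>0$.

**Lemma 2.1.** *(a) If a feasible $e^0$ has a multiplier $C$, then $e^0$ is the unique feasible minimizer of $\mathcal R$. Moreover, for all $e\in L_\infty$,*
$$\mathcal R(e)=R_\infty+2\operatorname{Re}(P(\Delta e)-A,C)+\mathcal E_C(e), \tag{6}$$
*where*
$$\mathcal E_C(e)=p(\|e\|_\infty-r)^2+2\int F\big(r\|e\|_\infty-\operatorname{Re}\langle e,e^0\rangle\big)d\mu+\int b\|e-e^0\|^2d\mu . \tag{7}$$

*(b) A feasible minimizer exists. If $2C$ is a subgradient of $\phi$ at $A$, then $C$ is a multiplier for it.*

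*(c) $\phi_M(B)\downarrow\phi(B)$ for every $B\in\mathcal P$.*

*Proof.* Up to an additive constant, $\mathcal R(e)-2\operatorname{Re}(P(\Delta e),C)$ equals
$$\mathcal L(e)=p\|e\|_\infty^2+\int\big(b\|e\|^2-2\operatorname{Re}\langle e,D\rangle\big)d\mu .$$

(a) Substituting (5) gives $\mathcal L(e)-\mathcal L(e^0)=\mathcal E_C(e)$. Both integrands in (7) are nonnegative, which proves optimality and (6).

The function $D$ is analytic and not identically zero, so $F+b>0$ a.e. Hence $\mathcal E_C(e)=0$ forces $e=e^0$.

(b) A minimizer $e^0$ exists by weak-$*$ compactness and lower semicontinuity. The subgradient inequality says that $e^0$ minimizes $\mathcal L$ on all of $L_\infty$.

Pointwise minimization over the ball $\|e\|\le r$ gives $\max(b,\|D\|/r)\,e^0=D$, the first equation in (5). The derivative of $\mathcal L(te^0)$ at $t=1$ is $2r^2(p-\int F\,d\mu)$, and it must vanish.

(c) Let $P(\Delta e)=B$. The Fejér means of $e$ converge to $e$ in $L_2$ and have no larger uniform norm. The constraint is restored by adding elements of $\mathcal P$ that tend to zero. ∎

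From now on $e^0$ denotes the minimizer, and $h^0=A-\Delta e^0$.

**Corollary 2.1.** *There are densities in the class (1) under which every admissible finite-record estimate, and hence every mean square limit of such estimates, has error at least $R_\infty=\lim R_M$.*

*Proof.* Take rank-one densities with traces $F$ and $u$, directed along $e^0$ and $h^0$. The direction is arbitrary where the vector vanishes. By convexity, the error of a feasible $e$ is at least
$$R_\infty+2\operatorname{Re}\int\langle e-e^0,Fe^0-u\bar\Delta h^0\rangle d\mu .$$
By (5), $Fe^0-u\bar\Delta h^0=\bar\Delta C$, so the integral is zero. ∎

We next describe $e^0$ near a frequency $\lambda_0$, using a coordinate $x=\pm(\lambda-\lambda_0)$. Let $\ell$ be the order of the zero of $\Delta$ at $\lambda_0$. Thus $\ell=d$ at the *seasonal* frequencies, where $z^\tau=1$, and $\ell=0$ elsewhere.

**Lemma 2.2.** *The function $e^0$ is real-analytic outside a finite set of singular points. Near each singular point there is an analytic unit vector $v(x)$ for which one of the following holds, for every multiplier.*

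- ***Jump.** $e^0=r\operatorname{sgn}(x)\,v(x)$. If $m$ is the least odd integer with $m\ge\ell$, then $b=O(|x|^{m+1})$ and $F=|x|^m(\alpha+o(1))$, where $\alpha=\alpha(C)\ge0$.*
- ***Edge.** $e^0=r(1-\beta(x)x_+^k)\,v(x)$ and $F=b\beta x_-^k$. Here $k$ is odd, $\beta>0$ is analytic, and $b\sim b_0x^{2\ell}$ with $b_0>0$.*

*Proof.* Write $D=x^sD_1$ with $D_1(0)\ne0$, and put $v=D_1/\|D_1\|$. Note that $s\ge\ell$. There are three cases.

If $u\equiv0$ or $s<2\ell$, then $F>0$ on a punctured neighbourhood, and $e^0=r(\operatorname{sgn}x)^sv$. This is analytic for even $s$. For odd $s$ it is a jump, with $s\ge m$.

If $u>0$ and $s>2\ell$, then $e^0=D/b$ is analytic near $x=0$.

If $u>0$ and $s=2\ell$, then $\theta=\|D\|/(rb)$ is analytic and positive, and $e^0=r\min(1,\theta)v$. This is analytic unless $\theta-1$ changes sign at $0$. In that case choose the sign of $x$ so that $\theta=1-\beta x^k$ with $\beta>0$.

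In all cases $e^0$ is analytic on a punctured neighbourhood, so the singular set is finite. ∎

An edge is thus an end point of a frequency band on which the least favourable signal has no power. Assign to each singular point an *exponent* and a *weight*:
$$\begin{array}{lll}
\text{jump:}&\gamma(\lambda_0)=m+1,& c(\lambda_0,C)=r^2\alpha(C)\,\kappa_m/\pi,\\[1mm]
\text{edge:}&\gamma(\lambda_0)=2k+2\ell+1,& c(\lambda_0,C)=r^2b_0\beta(0)^2\,\vartheta_{k,\ell}/(2\pi).
\end{array}$$
Only $\alpha$ can depend on the multiplier. If singular points exist, let $\gamma$ be their least exponent and put
$$c(C)=\sum_{\gamma(\lambda_0)=\gamma}c(\lambda_0,C). \tag{8}$$

## 3. Minimax-robust interpolation from a finite record

In the next two lemmas we assume that singular points exist. Surround them by small disjoint intervals on which Lemma 2.2 applies. Choose the intervals so that they miss some arc on which $\|e^0\|=r$. If there is an edge, let them also miss an open arc $I$ on which $\sup_I\|e^0\|<r$.

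On each interval fix a smooth, compactly supported cut-off $\chi$ with $0\le\chi\le1$ and $\chi=1$ near $x=0$.

### 3.1. Upper bound for the excess error

**Lemma 3.1.** *There is a multiplier $C$ with $\limsup M^\gamma(R_M-R_\infty)\le c(C)$.*

*Proof.* **Construction.** Put $\sigma=M-\sqrt M$. Let $\tilde e_M=e^0$ outside the intervals, and
$$\tilde e_M=e^0+r\chi v\,\big(G(\sigma x)-\operatorname{sgn}x\big)\quad\text{near a jump},$$
$$\tilde e_M=e^0-r\chi\beta v\,\big(\sigma^{-k}G(\sigma x)-x_+^k\big)\quad\text{near an edge}.$$
At a jump, $G$ is the odd extremal function of Lemma 1.1. At an edge, $G$ is a function whose integral in (4) is within $\varepsilon$ of the infimum.

Near a jump, $\|\tilde e_M\|\le r$ because $|G|\le1$. Near an edge, $\tilde e_M$ is $rv$ times a real factor. This factor is at most $1$ because $G\ge0$, and it is positive for large $M$ by Lemma 1.2. Hence $\|\tilde e_M\|_\infty=r$ for large $M$.

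**Cost.** Fix any multiplier $C$. A jump contributes to $\mathcal E_C(\tilde e_M)$ the amount
$$\frac{r^2}{2\pi}\int\Big[2F\chi\,\big(1-G(\sigma x)\operatorname{sgn}x\big)+b\chi^2\big(G(\sigma x)-\operatorname{sgn}x\big)^2\Big]dx .$$
An edge contributes
$$\frac{r^2}{2\pi}\int b\beta^2\Big[2\chi x_-^k\sigma^{-k}G(\sigma x)+\chi^2\big(\sigma^{-k}G(\sigma x)-x_+^k\big)^2\Big]dx .$$
Substitute $y=\sigma x$ and use dominated convergence. At a jump the term containing $b$ is negligible, since $b=O(|x|^{m+1})$. We obtain
$$\limsup M^\gamma\mathcal E_C(\tilde e_M)\le c(C)+O(\varepsilon). \tag{9}$$
The term $O(\varepsilon)$ is absent if there are no edges.

**Truncation.** The function $\tilde e_M$ is a fixed smooth function plus finitely many bounded multiples of terms $\psi(x)G(\sigma x)$, with fixed $\psi\in C_c^\infty$. Each $\hat G$ is a distribution of some finite order $n_0$ supported in $[-1,1]$. So, for $|j|>\sigma+1$ and every $n$, the $j$th Fourier coefficient of such a term is $O(\sigma^{n_0}(|j|-\sigma)^{-n})$.

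The Fourier partial sum of $\tilde e_M$ of order $M-\tau d$ therefore approximates it uniformly, faster than any power of $M$. For large $M$ the truncation does not change $P(\Delta\tilde e_M)$. Hence
$$\phi_M(A-\delta_M)\le\mathcal R(\tilde e_M)+o(M^{-\gamma}),\qquad\delta_M=P\big(\Delta(e^0-\tilde e_M)\big). \tag{10}$$

**Size of the defect $\delta_M$.** A jump contributes to each coefficient of $\delta_M$ an integral $\int\psi(x)(\operatorname{sgn}x-G(\sigma x))\,dx$, with $\psi\in C_c^\infty$ and $\psi=O(|x|^\ell)$. Since $G$ is odd, only the odd part of $\psi$ matters, and that part is $O(|x|^m)$. The contribution is therefore $O(M^{-m-1})$.

An edge contributes at most a constant times
$$\sigma^{-k-\ell-1}\int_{|y|\le\pi\sigma}|y|^\ell\,|G-y_+^k|\,dy=o(\sigma^{-k-\ell-1/2}),$$
because the integrand lies in $L_2(\mathbb R)$.

Thus $\|\delta_M\|_2^2=o(M^{-\gamma})$ in all cases, and $\|\delta_M\|_2=O(M^{-\gamma})$ if there are no edges.

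**Removing the defect when there is an edge.** The map $w\mapsto P(\Delta w)$ sends $C_c^\infty(I;\mathcal X)$ onto $\mathcal P$, since a polynomial orthogonal to its range vanishes on $I$. Fix a linear right inverse, and let $w_M$ be its value at $\delta_M$.

Then $\tilde e_M+w_M$ is feasible, and has uniform norm $r$ for large $M$. On $I$ we have $F=0$ and $\tilde e_M=e^0$. So adding $w_M$ increases $\mathcal E_C$ only by $\int b\|w_M\|^2d\mu=o(M^{-\gamma})$. Truncate as above, apply (6) and (9), and let $\varepsilon\to0$.

**Removing the defect when there are no edges.** Let $2C_M$ be a subgradient of $\phi_M$ at $A$. The $C_M$ are bounded, since $0\le\phi_M\le\phi_{\tau d}$. Pass to a subsequence that realizes the upper limit and along which $C_M\to C$.

By Lemma 2.1(c), $2C$ is a subgradient of $\phi$ at $A$, so $C$ is a multiplier. The subgradient inequality, (10) and (6) give
$$R_M\le\phi_M(A-\delta_M)+2\operatorname{Re}(\delta_M,C_M)\le R_\infty+\mathcal E_C(\tilde e_M)+2\operatorname{Re}(\delta_M,C_M-C)+o(M^{-\gamma}).$$
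The last inner product is $o(M^{-\gamma})$, and (9) completes the proof. ∎

### 3.2. Lower bound for the excess error

**Lemma 3.2.** *For every multiplier $C$, $\liminf M^\gamma(R_M-R_\infty)\ge c(C)$.*

*Proof.* Let $e_M$ attain $R_M$, and put $r_M=\|e_M\|_\infty$. By (6) and Lemma 3.1,
$$\mathcal E_C(e_M)=R_M-R_\infty=O(M^{-\gamma}),\qquad\text{so}\qquad r_M-r=O(M^{-\gamma/2}).$$
Work along a subsequence that realizes the lower limit. The integrands in (7) are nonnegative, so it suffices to bound the contribution of each interval whose singular point has exponent $\gamma$.

**Jump.** As a function of $y=Mx$, $e_M$ is entire and bounded by $r_Me^{(1+N/M)|\operatorname{Im}y|}$. By Montel's theorem, a subsequence converges locally uniformly. Hence, for real $y$, $\operatorname{Re}\langle e_M,v\rangle\to rG(y)$, where $G\in\mathcal B$ and $|G|\le1$.

By Fatou's lemma and Lemma 1.1, the lower limit of $M^{m+1}$ times the contribution is at least
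$$\frac{r^2\alpha}{\pi}\int|y|^m(1-G\operatorname{sgn}y)\,dy\ge\frac{r^2\alpha\kappa_m}{\pi}.$$
If $\alpha=0$, there is nothing to prove.

**Edge.** With $x=y/M$, define the following functions, extended by zero to $\mathbb R$:
$$G_M(y)=\frac{M^k\chi}{r\beta}\big(r_M-\operatorname{Re}\langle e_M,v\rangle\big)\ge0,\qquad U_M(y)=\frac{M^k\chi}{r\beta}\operatorname{Re}\langle e^0-e_M,v\rangle .$$
Since $\gamma=2k+2\ell+1$, we have
$$G_M=\chi y_+^k+U_M+O(M^{-1/2})\ \text{ uniformly},\qquad\int y^{2\ell}U_M^2\,dy=O(1). \tag{11}$$

As a function of $x$, $G_M$ is a sum of $O(M)$ terms of the form $O(M^k)\psi(x)e^{ijx}$. Here $|j|\le M+N$, and $\psi$ belongs to a fixed finite subset of $C_c^\infty$. Hence $\hat G_M\to0$ uniformly on compact sets disjoint from $[-1,1]$.

In particular, $\int G_M(y)\varphi(y)\cos3y\,dy\to0$, with $\varphi$ as in Lemma 1.2. This test function is positive on some interval $[-y_0,y_0]$, and the integral over $|y|>y_0$ is bounded by (11). Since $G_M\ge0$, it follows that $\int_{-y_0}^{y_0}G_M\,dy=O(1)$.

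Together with (11), this gives $\int G_M(1+|y|)^{-k-2}dy=O(1)$. So a subsequence of $G_M$ converges to a nonnegative tempered distribution $G$ with spectrum in $[-1,1]$. By the Paley–Wiener–Schwartz theorem, $G\in\mathcal B$.

Let $\Omega\subset\mathbb R\setminus\{0\}$ be compact. By (11), $G_M\to G$ and $U_M\to G-y_+^k$ weakly in $L_2(\Omega)$. The contribution of the interval, multiplied by $M^\gamma$, is at least
$$(1+o(1))\,\frac{r^2b_0\beta(0)^2}{2\pi}\int_\Omega y^{2\ell}\big(2y_-^kG_M+U_M^2\big)\,dy .$$
Use weak lower semicontinuity, let $\Omega$ exhaust $\mathbb R\setminus\{0\}$, and apply (4). This gives the weight of the edge. ∎

Two observations complete the picture. First, if $e^0$ has no singular points, its Fourier partial sums are eventually feasible and converge uniformly at an exponential rate.

Second, suppose that $u\equiv0$ and that $\alpha(C)=0$ at a jump $z_0$. Then $D$ vanishes there to order at least $m+2$, so $C$ has a zero of order at least $2$. Hence $C/|z-z_0|^2\in\mathcal P$, and a positive multiple of it satisfies (5). Repeating this step gives a multiplier with $\alpha>0$.

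We have proved the following theorem.

**Theorem 3.1.** *Let $a\ne0$, and let $u$ in (1) be zero, or positive and real-analytic. If $e^0$ has no singular points, then $R_M-R_\infty=O(\rho^M)$ for some $\rho<1$. Otherwise*
$$\lim_{M\to\infty}M^\gamma(R_M-R_\infty)=\max_Cc(C).$$
*Here $\gamma\ge2$ is the least exponent of a singular point, $c(C)$ is given by (8), and the maximum is taken over the multipliers. The limit is positive if $\gamma$ is odd or if $u\equiv0$.*

**Corollary 3.1.** *If $u\equiv q\ge0$, then for every functional*
$$\lim_{M\to\infty}M^2\,\frac{R_M-R_\infty}{R_\infty}\le\frac{\pi^2}{6}(N+\tau d)^2\Big(1+\binom{2d}{d}\frac qp\Big).$$

*Proof.* The limit is zero unless $\gamma=2$. In that case $\lim M^2(R_M-R_\infty)$ is at most $\frac{2\pi r}{3}\sum\|D'(\lambda_i)\|$, where the sum runs over the zeros of $D$ for a maximizing multiplier.

Put $n=N+\tau d$ and $\tilde D=e^{-in\lambda/2}D$. Between the zeros, $\|D\|''\ge-\|\tilde D''\|$. At each zero, $\|D\|'$ jumps by $2\|D'\|$. Integrating over a period and using Bernstein's inequality in $L_1$, we get
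$$2\sum\|D'(\lambda_i)\|\le\int_{-\pi}^\pi\|\tilde D''\|\,d\lambda\le\frac{\pi n^2}{2}\int\|D\|\,d\mu .$$
It remains to note that $\int\|D\|d\mu\le r\int(F+b)d\mu=r\big(p+q\binom{2d}d\big)$ and $pr^2\le R_\infty$. ∎

## 4. Regular functionals and the noise threshold

In this section $u\equiv q\ge0$, and the functional is *regular*: $a_0,\dots,a_N$ are linearly independent. Examples are $a(t)=1/(1+t)$ and any polynomial of degree at least $N$. For a multiplier $C$ put $S=qA+C\in\mathcal P$, so that $D=\bar\Delta S$.

**Lemma 4.1.** *The coefficients of $S$ form a basis of $\mathcal X$. In particular, $S$ has no zeros. The multiplier is unique.*

*Proof.* A vector orthogonal to the coefficients of $S$ is orthogonal to $e^0$ a.e. by (5), and hence to all $a_j$. So these $N+1$ coefficients span $\mathcal X$, which has dimension $N+1$.

Choose $x_0\in\mathcal X$ with $\langle S,x_0\rangle\equiv1$. If $S_1$ comes from another multiplier, then $S_1=t(\lambda)S$ a.e., with $t>0$, by (5). The function $t=\langle S_1,x_0\rangle$ is a polynomial in $z$ that is real on the circle, so it is constant. The condition $\int F\,d\mu=p$ forces $t=1$. ∎

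Thus $D$ vanishes only at the seasonal frequencies, and there it has order exactly $d$. For even $d$ there are no jumps. For odd $d$ the jumps are exactly the points $\omega$ with $\omega^\tau=1$, and at them
$$m=d,\qquad\alpha=\tau^d\|S(\omega)\|/r>0 .$$
The edges are the real zeros of odd multiplicity $k$ of the trigonometric polynomial
$$Z=\|S\|^2-r^2q^2|\Delta|^2 .$$
At each edge $\ell=0$.

Let $e_*$ be the minimizer for $q=0$, and put $r_*=\|e_*\|_\infty$. Let $C_*$ be the positive multiple of its multiplier for which $\int|\Delta|\,\|C_*\|\,d\mu=1$. Define
$$q_*=p\Big/\Big(\max_\lambda\frac{|\Delta|}{\|C_*\|}-\binom{2d}{d}\Big). \tag{12}$$
The number $\binom{2d}d=\int|\Delta|^2d\mu$ is the mean of the nonconstant function $|\Delta|/\|C_*\|$ under the probability measure $|\Delta|\,\|C_*\|\,d\mu$. Hence $0<q_*<\infty$.

**Lemma 4.2.** *If $q\le q_*$, then $e^0=e_*$ and $S=r_*\big(p+q\binom{2d}d\big)C_*$, and there are no edges. If $q>q_*$, there is an edge.*

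*Proof.* For the stated $S$ and $r=r_*$,
$$\|D\|/r-b=|\Delta|\Big[\Big(p+q\binom{2d}d\Big)\|C_*\|-q|\Delta|\Big]. \tag{13}$$
This function has integral $p$, and it is nonnegative exactly when $q\le q_*$. In that case (5) holds with $e^0=e_*$, and $Z\ge0$.

Conversely, suppose that $Z\ge0$ for the minimizer at level $q$. Then $e^0=rD/\|D\|$, so a positive multiple of $S$ is a multiplier for $e^0$ in the noiseless problem. By Lemmas 2.1 and 4.1, $e^0=e_*$ and $S$ is a positive multiple of $C_*$. The condition $\int F\,d\mu=p$ identifies this multiple, and (13) gives $q\le q_*$.

So for $q>q_*$ the function $Z$ takes a negative value. It is positive at $\lambda=0$, and hence changes sign. ∎

Let $Q(z)$ be the Laurent polynomial that equals $\|C_*\|^2$ on the circle. Its zeros are symmetric with respect to the circle. If $Q$ is not constant, let $\rho\in(0,1)$ be the largest modulus of its zeros in the unit disc.

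**Lemma 4.3.** *Let $d$ be even and $q<q_*$. If $Q$ has a simple zero of modulus $\rho$, then $R_M-R_\infty\asymp M^{-3/2}\rho^M$.*

*Proof.* The functions $W=\sqrt Q$ and $v=C_*/W$ are analytic in $\rho<|z|<1/\rho$, and $e^0=(-z^\tau)^{d/2}rv$. Since $d$ is even, $|\Delta|$ is a Laurent polynomial whose zeros lie on the circle.

Apply Darboux's method [13, §8.4] to the algebraic singularities on $|z|=1/\rho$. As $n\to+\infty$, it gives
$$\hat W(n)=O(n^{-3/2}\rho^n),\qquad\widehat{|\Delta|W}(n)=n^{-3/2}\rho^n\Big(\sum_{i=1}^Lc_i\zeta_i^n+o(1)\Big).$$
The distinct unimodular numbers $\zeta_i$ correspond to the simple zeros on that circle, and $c_i\ne0$. The Vandermonde matrix of the $\zeta_i$ is invertible. Hence, among any $L$ consecutive values of $n$, there is one at which the modulus of the sum exceeds a fixed positive constant.

**Lower bound.** By (13), $F\ge p(1-q/q_*)|\Delta|W$. With $e_M$ and $r_M$ as in Lemma 3.2, formula (7) gives
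$$R_M-R_\infty\ge2pr(1-q/q_*)\int\big(r_M|\Delta|W-\operatorname{Re}\langle\Delta e_M,C_*\rangle\big)d\mu .$$
The integrand is nonnegative, so its integral dominates the modulus of each of its Fourier coefficients. For $n>M+N$, the $n$th coefficient is $r_M\widehat{|\Delta|W}(n)$. Since $r_M\ge r_*$, the lower bound follows.

**Upper bound.** Put $n=M-N-\tau d$, and let $v_n,W_n$ be the Fourier partial sums of order $n$. Choose $x_0\in\mathcal X$ with $\langle x_0,C_*\rangle\equiv1$, and set
$$\tilde v=v_n+\big(W_n-\langle v_n,C_*\rangle\big)x_0,\qquad e=(-z^\tau)^{d/2}r\tilde v .$$
The frequencies of $e$ lie in $[\tau d-M,N+M]$. The Fourier coefficients of $\tilde v-v$ vanish for $|j|\le n-N$, so $e$ is feasible for large $M$.

We have $\|\tilde v-v\|_\infty=O(\rho^{3n/4})$ and
$$\langle\tilde v-v,v\rangle=(W_n-W)/W=O(n^{-3/2}\rho^n).$$
Hence $\|\tilde v\|^2=1+O(n^{-3/2}\rho^n)$ uniformly, and every term of (7) is $O(n^{-3/2}\rho^n)$. ∎

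If $d$ is even and $Q$ is constant, then $e_*$ is itself a polynomial with frequencies in $[\tau d/2,N+\tau d/2]$. Combining these facts with Theorem 3.1, we arrive at the following result.

**Theorem 4.1.** *Let $a_0,\dots,a_N$ be linearly independent, let $u\equiv q\ge0$, and define $q_*$ by (12).*

*(a) Let $d=1$ with any $q$, or let $d$ be odd with $q\le q_*$. Then, with $\kappa_d$ given by (3),*
$$\lim_{M\to\infty}M^{d+1}(R_M-R_\infty)=\frac{\kappa_d\,\tau^d\,r}{\pi}\sum_{\omega^\tau=1}\|S(\omega)\|>0 .$$

*(b) Let $d$ be even and $q\le q_*$. Then $R_M-R_\infty$ is exponentially small. If $Q$ is constant, it vanishes for $M\ge\tau d$. If $q<q_*$ and $Q$ has a simple zero of modulus $\rho$, its exact order is $M^{-3/2}\rho^M$.*

*(c) Let $q>q_*$, and let $k$ be the least odd multiplicity of a real zero of $Z$. Then $R_M-R_\infty\sim cM^{-\gamma}$, with $c>0$ given by (8). Here $\gamma=2k+1$ for even $d$, and $\gamma=\min(d+1,2k+1)$ for odd $d$.*

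**Corollary 4.1.** *Let $N\ge1$ and $u\equiv q$, and fix a subspace $\mathcal X\subset\mathcal H$ of dimension $N+1$. For almost all $(a_0,\dots,a_N,p,q)\in\mathcal X^{N+1}\times(0,\infty)^2$, the exact order of $R_M-R_\infty$ is as follows.*

| | $q<q_*$ | $q>q_*$ |
|---|---|---|
| $d=1$ | $M^{-2}$ | $M^{-2}$ |
| $d\ge3$ odd | $M^{-d-1}$ | $M^{-3}$ |
| $d$ even | $M^{-3/2}\rho^M$ | $M^{-3}$ |

*Proof.* Almost all functionals are regular. It suffices to show that, outside a null set, $Q$ is nonconstant with simple zeros and all real zeros of $Z$ are simple. We use the fact that locally Lipschitz maps between spaces of equal dimension preserve null sets. Below, $Y$ ranges over the polynomials in $\mathcal P$ with linearly independent coefficients.

The polynomial $A$ is the image of a positive multiple of $C_*$ under the locally Lipschitz map
$$Y\mapsto\|Y\|_2\,P(|\Delta|Y/\|Y\|).$$
Those $Y$ for which $z^N\|Y\|^2$ fails to have $2N$ distinct nonzero roots lie in a real algebraic subset of $\mathcal P$. This subset is proper, as $(1+z^N/2)x_0$ with $x_0\ne0$ shows. This settles the claim for $Q$.

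Next put $Y=S/(rq)$. By (5),
$$A=rP\big(Y\min(1,|\Delta|/\|Y\|)\big),\qquad p=q\int|\Delta|\,(\|Y\|-|\Delta|)_+\,d\mu .$$
So $(A,p,q)$ is a locally Lipschitz function of $(Y,r,q)$, and $Z=r^2q^2(\|Y\|^2-|\Delta|^2)$.

The function $t^2\|Y\|^2-|\Delta|^2$ has a multiple real zero only if $t^2$ is one of the finitely many critical values of $|\Delta|^2/\|Y\|^2$. The exceptional $Y$ therefore form a relatively closed set that meets every ray in finitely many points. Such a set is null. ∎

**Example 4.1.** Let $N=0$, $d=1$ and $q=0$. Then $\|C_*\|=\pi/4$ and $R_\infty=p\pi^2\|a_0\|^2/16$. Theorem 4.1(a) gives
$$R_M/R_\infty-1\sim\frac{\pi^2\tau^2}{6M^2}.$$
So the constant $\pi^2/6$ in Corollary 3.1 cannot be lowered.

**Example 4.2.** Let $N=0$ and $d=2$. Then $\|C_*\|=1/2$ and $q_*=p/2$. For $q\le p/2$, the characteristic $h^0=a_0(z^\tau+z^{-\tau})/2$ is minimax for the whole record, so two observed periods suffice.

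For $q>p/2$, $\|S\|$ is constant and lies strictly between $0$ and $rq\max|\Delta|$, so the real zeros of $Z$ are simple. No finite record then suffices, and $R_M-R_\infty\sim cM^{-3}$ with $c>0$.

**Example 4.3.** Regularity cannot be dropped from Theorem 4.1. Let $a\equiv1$, $N=\tau=1$ and $q=0$. The Fourier coefficients of $|\Delta|(1+z)/|1+z|$ with indices $0$ and $1$ are equal and positive. Hence a positive multiple of $(1+z)a_0$ is a multiplier.

It produces a jump at $\lambda=\pi$. By Theorem 3.1, the excess has exact order $M^{-2}$ for every $d$.

## 5. Conclusions

We have studied the cost of a finite record in minimax interpolation of a noisy process with periodically correlated increments. The power of the increments was given, and the noise trace was zero or positive and real-analytic. The cost is always $O(M^{-2})$. It is either exponentially small or described by a limit formula over the jumps and band edges of the minimax characteristic.

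For regular functionals and a constant noise trace, the noiseless infinite-record estimate remains minimax up to the level (12). Up to that level, the parity of $d$ determines whether convergence is exponential or follows a power law. Above it, the least favourable signal vanishes on a frequency band, and convergence always follows a power law.

The jump constants $\kappa_m$ are evaluated explicitly, while the edge constants $\vartheta_{k,\ell}$ are characterized only by (4). Noise classes in which the trace itself is uncertain within a band, at fixed total power, have not been treated.
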